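\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{Convergence of Balanced Truncation and Limits on the Prediction Horizon for a Nonlinear Cable-Mass PDE System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reduced order model (ROM) obtained by projecting a nonlinear system onto the balanced modes of its linearization. For exponentially stable linear parts with bounded input and output operators, and nonlinearities that depend only on the output, we prove an a priori error bound. The bound gives convergence on finite time intervals under an approximate reachability condition. We verify this condition for a nonlinear cable-mass system in two cases: viscous damping in the cable and at both masses, and Kelvin-Voigt damping with some viscous damping, apart from one exceptional parameter relation. We then ask how long a ROM can remain accurate for all inputs of a given amplitude. If the amplitude is large enough and the tolerance is small enough, no finite dimensional differential equation model of the cable-mass system remains accurate for all time, however it is constructed. In the viscous case the longest possible time for a model with $r$ states is of order $\log r$, and balanced truncation attains this order.
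\end{abstract}

\section{Introduction}

Balanced truncation \cite{Moore} reduces a stable linear input-output system with an a priori error bound, and its theory covers many partial differential equations \cite{CS,GCP,GO}. The simplest way to apply it to a nonlinear system is to compute the balanced modes of the linearization and project the nonlinear equations onto them. This is much cheaper than nonlinear balancing \cite{Scherpen,CK}, and it has performed well in computations \cite{Ilak,BSSW}.

Batten, Shoori, Singler, and Weerasinghe \cite{BSSW} tested this method on a cable with a forced mass at one end and a cubic spring at the other, and pointed out that the method had no theory. They proposed proving that the error is small on an initial time interval that lengthens as the input shrinks. They also reported experiments in which accuracy was eventually lost and a higher order did not restore it. This leads to two questions. Does the method converge? And is a late loss of accuracy a defect of the method, or can it be unavoidable?

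We answer both questions for the cable-mass system under the damping conditions (V) and (KV) of Section \ref{sec:model}. Case (V) has viscous damping in the cable and at both masses. Case (KV) has Kelvin-Voigt damping and some viscous damping, with one parameter relation excluded.

First, the method converges. In Sections \ref{sec:linear} and \ref{sec:nonlinear} we prove an error bound for a general class of systems whose nonlinearity depends only on the output. It tends to zero under a reachability condition, which we verify for the cable-mass system. For that system, convergence is uniform on $[0,\infty)$ for inputs of finite energy. For inputs of small amplitude $M$, the error divided by $M$ stays small up to time $M^{-4}$. This proves the statement proposed in \cite{BSSW}.

Second, the loss of accuracy can be unavoidable. We define the \emph{prediction horizon} of a model as the time for which its output error stays below a tolerance for all inputs of a given amplitude. Let $T_{\rm bt}(r)$ be the horizon of the balanced ROM of order $r$. Let $T_{\rm opt}(r)$ be the best horizon among all differential equation models with $r$ states, which may be nonlinear, time varying, or fitted to data. Our main result, Theorem \ref{thm:main}, concerns sufficiently large amplitudes and sufficiently small tolerances. It states that $T_{\rm opt}(r)$ is finite for every $r$, and that in case (V)
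\[
  c\log r\le T_{\rm bt}(r)\le T_{\rm opt}(r)\le K\log r
\]
for all large $r$ that do not split a repeated Hankel singular value. In this setting no reduction method can improve on the horizon of the linear balanced modes by more than a constant factor.

The closest error bounds known to us are those for Lur'e systems in \cite{BWN,PFS}. There the nonlinear force is treated as an additional input when the Gramians are computed, and small gain conditions are imposed. The recent bound for quadratic bilinear systems in \cite{Redmann} also uses modified Gramians. In the method studied here the Gramians contain no information about the nonlinear force. A similar difficulty arises for nonzero initial data, where it has been handled by changing the method \cite{HRA,BGM,SV}. We instead bound the free response of the unchanged method, using a dissipation argument of the type in \cite{SR}.

Systems with fading memory can be approximated for all time by finite dimensional models \cite{BC,BCSF}. We are not aware of an earlier determination of the optimal horizon for a forced PDE outside that setting. Our proof combines three known tools: the antipodal argument for nonlinear widths \cite{DHM}, motion planning with flat outputs \cite{LMR}, and the passage from linear to nonlinear instability as in \cite{GS}. The idea is that a model with $r$ states must confuse two weak waves, and that a later input can use the cubic spring to amplify their difference to a fixed size.

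\section{The Model}
\label{sec:model}

The system of \cite{BSSW} is
\begin{subequations}\label{eq:model}
\begin{align}
 w_{tt}+\alpha w_t&=\gamma w_{txx}+\beta^2w_{xx},\qquad 0<x<l,\\
 m_0\ddot w_0+\alpha_0\dot w_0+k_0w_0&=\gamma w_{tx}(t,0)+\beta^2w_x(t,0)+u(t),\\
 m_l\ddot w_l+\alpha_l\dot w_l+k_lw_l&=-\gamma w_{tx}(t,l)-\beta^2w_x(t,l)-k_3w_l^3,
\end{align}
\end{subequations}
with $w(t,0)=w_0(t)$ and $w(t,l)=w_l(t)$. It starts from rest, and its output is $y=[w_l,\dot w_l]^T$. The damping parameters $\alpha,\alpha_0,\alpha_l,\gamma$ are nonnegative, and all other parameters are positive. We always assume one of the following:
\begin{description}
\item[(V)] $\gamma=0$ and $\alpha,\alpha_0,\alpha_l>0$;
\item[(KV)] $\gamma>0$, $\alpha+\alpha_0+\alpha_l>0$, and $\alpha\gamma\ne\beta^2$.
\end{description}
These cases contain Examples 1 and 2 of \cite{BSSW}, and also Example 3 unless $\alpha\gamma=\beta^2$.

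Below, $c$ and $K$ denote positive constants that may change from line to line and never depend on the reduced order. We write $\|\cdot\|_q$ for $L^q$ norms, use the Frobenius norm for matrices, and denote Laplace transforms by hats.

\subsection{Abstract Form and Energy}

Let $H=L^2(0,l)\times\R^2$, and let $V$ consist of those $\bw=[w,w_0,w_l]\in H^1(0,l)\times\R^2$ with $w(0)=w_0$ and $w(l)=w_l$. The norms and the damping form $d$ are given by
\begin{gather*}
 \|\bw\|_H^2=\int_0^lw^2\,dx+m_0w_0^2+m_lw_l^2,\qquad
 \|\bw\|_V^2=\int_0^l\beta^2w_x^2\,dx+k_0w_0^2+k_lw_l^2,\\
 d(\bw,\bw)=\int_0^l(\gamma w_x^2+\alpha w^2)\,dx+\alpha_0w_0^2+\alpha_lw_l^2.
\end{gather*}
On $X=V\times H$, the state $x=[\bw,\bw_t]$ satisfies
\begin{equation}\label{eq:abstract}
 \dot x=Ax+Bu+G\,\Phi(y),\qquad y=Cx,\qquad x(0)=0.
\end{equation}
Here $B=[0,[0,m_0^{-1},0]]$, $G=[0,[0,0,m_l^{-1}]]$, and $\Phi(y)=-k_3y_1^3$. We write $C_1,C_2$ for the rows of $C$, and $p=C_1x=w_l$. Solutions are mild solutions, and they satisfy $\dot p=C_2x$.

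We use the following facts from \cite[Section 3]{BSSW}. In both cases $d(\bw,\bw)\ge c\|\bw\|_H^2$, and $A$ generates an exponentially stable semigroup $e^{At}$. In case (KV) the semigroup is analytic.

\begin{lemma}\label{lem:energy}
The solution exists for all $t\geq 0$. Moreover, $\|y\|_\infty\le K\|u\|_\infty$ and $\|y\|_\infty+\|y\|_2\le K\|u\|_2$.
\end{lemma}
\begin{proof}
Let $E=\frac12\|\bw_t\|_H^2+\frac12\|\bw\|_V^2+\frac{k_3}4w_l^4$ and $W=E+\epsilon(\bw,\bw_t)_H+\frac\epsilon2d(\bw,\bw)$. For small $\epsilon>0$, $W$ is comparable to $E$, and
\[
 \dot W=-d(\bw_t,\bw_t)+u\dot w_0+\epsilon\big(\|\bw_t\|_H^2-\|\bw\|_V^2-k_3w_l^4+uw_0\big)\le-cW+Ku^2.
\]
For mild solutions, approximate the two forces $u$ and $-k_3w_l^3$ by smooth functions in the linear problem, and pass to the limit in the integrated inequality. The assertions follow from $|y|^2\le K\|x\|^2\le KW$ and $W(0)=0$.
\end{proof}

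\subsection{Transfer Functions}

Define $h(t)=Ce^{At}B$ and $g(t)=Ce^{At}G$ for $t\ge0$, extended by zero for $t<0$. Then
\begin{equation}\label{eq:volterra}
 y=h*u+g*\Phi(y).
\end{equation}
The components satisfy $h_1(0)=g_1(0)=0$, $h_2=h_1'$, and $g_2=g_1'$. Set
\[
 \mu=\beta^2+\gamma s,\qquad \kappa^2=s(s+\alpha)/\mu,\qquad Z_j=m_js^2+\alpha_js+k_j\quad(j=0,l).
\]
The transformed cable equation is $\hat w_{xx}=\kappa^2\hat w$. Solve it from the right end, where the mass is subject to an external force $f$. The left boundary condition then becomes $\hat u=D\hat p-N\hat f$, with
\[
 N=\cosh\kappa l+\frac{Z_0}{\mu}\frac{\sinh\kappa l}{\kappa},\qquad
 D=Z_lN+Z_0\cosh\kappa l+s(s+\alpha)\frac{\sinh\kappa l}{\kappa}.
\]
Therefore
\begin{equation}\label{eq:tf}
 \hat h=\frac1D\begin{bmatrix}1\\ s\end{bmatrix},\qquad \hat g=\frac ND\begin{bmatrix}1\\ s\end{bmatrix}
\end{equation}
on a half plane $\Re s>-\omega$ with $\omega>0$. Put $\tau=l/\beta$ in case (V). Put $\tau=0$ and $\omega_*=\beta^2/\gamma$ in case (KV).

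\begin{lemma}\label{lem:DN}
In case (V), $D$ and $N$ are entire, and
\[
 |D(s)|\le K(1+|s|)^3e^{\tau|\Re s|},\qquad |N(s)|\le K(1+|s|)e^{\tau|\Re s|}.
\]
There is also $R>0$ such that $|D(s)|\ge c(1+|s|)^3e^{\tau|\Re s|}$ whenever $\Re s=0$ or $|\Re s|\ge R$.

In case (KV), $D$ and $N$ are analytic on $\mathbb C\setminus\{-\omega_*\}$, and $|D|+|N|\le Ke^{K|s|^{1/2}}$ for $\Re s\ge-\omega_*/2$. The zeros of $D$ accumulate at $-\omega_*$.
\end{lemma}
\begin{proof}
Both functions are even in $\kappa$, which gives the analyticity. In case (V) we may take $\kappa l=\tau(s+\alpha/2)+O(1/|s|)$ for large $|s|$. This gives the bound for $N$, and
\[
 D(s)=\beta^{-1}m_0m_l\,s^3\sinh\big(\tau(s+\alpha/2)\big)+O\big(|s|^2e^{\tau|\Re s|}\big).
\]
The bounds for $D$ follow from $|\sinh z|\ge|\sinh\Re z|$, from $\alpha>0$, and from the fact that $D\hat h_1=1$ on the imaginary axis.

In case (KV), $|\kappa|\le K(1+|s|)^{1/2}$ for $\Re s\ge-\omega_*/2$, which gives the growth bound. Since $\alpha\ne\omega_*$, the function $\kappa^2$ has a simple pole at $-\omega_*$. So for large $n$ there are real points $s_n$, tending monotonically to $-\omega_*$, at which $\kappa l=in\pi$. There $D(s_n)=(-1)^n(Z_0+Z_l)(s_n)$. The nonzero polynomial $Z_0+Z_l$ eventually has one sign along this sequence. Hence $D$ vanishes between $s_n$ and $s_{n+1}$.
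\end{proof}

In case (V), the Paley-Wiener-Schwartz theorem \cite[Theorem 7.3.1]{Hormander} shows that $D$ and $N$ are transforms of distributions supported in $[-\tau,\tau]$. We denote convolution with these distributions by $D(\partial)$ and $N(\partial)$. Both operators map $H^{j+3}(\R)$ boundedly into $H^j(\R)$.

\section{Balanced Truncation Model Reduction}
\label{sec:bt}

We describe the method for a general system \eqref{eq:abstract}. By this we mean that $A$ generates an exponentially stable semigroup on a real Hilbert space $X$, that $B$, $G$, and $C$ are bounded with finite dimensional input and output spaces, and that $\Phi$ is locally Lipschitz. Define
\[
 \cR v=\int_0^\infty e^{At}Bv(t)\,dt,\qquad (\cO x)(t)=Ce^{At}x,\qquad \Gamma=\cO\cR .
\]
The Hankel operator $\Gamma$ acts on $L^2(0,\infty)$ with kernel $h(t+s)$, and it is nuclear \cite{CS}. We assume that it has infinite rank. This holds for \eqref{eq:model}, since $1/D$ is not rational. In the finite rank case, limits in the order are replaced by the value at the rank.

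Let $\Gamma v_i=\sigma_iz_i$ be a singular value decomposition, with $\sigma_1\ge\sigma_2\ge\dots>0$. Set
\[
 \delta_r=\sum_{i>r}\sigma_i,\qquad \cK=\overline{\operatorname{Ran}\Gamma},\qquad
 \varphi_i=\sigma_i^{-1/2}\cR v_i,\qquad \psi_i=\sigma_i^{-1/2}\cO^*z_i .
\]
The space $\cK$ is invariant under left shifts. It contains the columns of $h$, as one sees by applying $\Gamma$ to short pulses. We call $r$ \emph{admissible} if $\sigma_r>\sigma_{r+1}$, and we use balanced truncation only at such orders.

Let $S_rx=[(x,\psi_i)]_{i\le r}$. The ROM is
\begin{equation}\label{eq:rom}
 \dot a=A_ra+B_ru+G_r\Phi(y_r),\qquad y_r=C_ra,\qquad a(0)=0,
\end{equation}
where $A_r=[(A\varphi_j,\psi_i)]_{i,j\le r}$, $B_r=S_rB$, $G_r=S_rG$, and $C_r=[C\varphi_1,\dots,C\varphi_r]$. This is the method of \cite{BSSW}, applied to the PDE instead of a finite difference approximation. Note that $G$ plays no part in choosing the modes. A subscript $r$ on $h$, $g$, $\cO$, or $\Gamma$ refers to \eqref{eq:rom}.

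We use two results of \cite{GCP,GO}: for admissible $r$ the matrix $A_r$ is stable, and $\|\hat h-\hat h_r\|_{\mathcal H_\infty}\le2\delta_r$. In particular, $\|\Gamma-\Gamma_r\|\to0$. In the Appendix we check that $\varphi_i\in D(A)$ and that $\Sigma_r=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ satisfies
\begin{equation}\label{eq:lyap}
 A_r^T\Sigma_r+\Sigma_rA_r+C_r^TC_r=0,\qquad A_r\Sigma_r+\Sigma_rA_r^T+B_rB_r^T=0 .
\end{equation}
Let $\mathbf e_i$ be the coordinate vectors of $\R^r$. By \eqref{eq:lyap}, the functions
\[
 z_i^r(t)=\sigma_i^{-1/2}C_re^{A_rt}\mathbf e_i,\qquad v_i^r(t)=\sigma_i^{-1/2}B_r^Te^{A_r^Tt}\mathbf e_i
\]
form two orthonormal families, and $\Gamma_r=\sum_{i\le r}\sigma_i(\cdot,v_i^r)z_i^r$. The operator $U_rf=\sum_{i\le r}(f,z_i)z_i^r$ is therefore a contraction. Since $(x,\psi_i)=\sigma_i^{-1/2}(\cO x,z_i)$, we have
\begin{equation}\label{eq:U}
 \cO_rS_r=U_r\cO .
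\end{equation}
In particular, $g_r=U_rg$ column by column, and $\|g_r\|_2\le\|g\|_2$.

\section{The Linear Problem}
\label{sec:linear}

The classical error bound concerns $h-h_r$ and gives no control of $g-g_r$. In this section we estimate
\[
 \eta_r=\|h-h_r\|_1+\|h-h_r\|_2+\|g-g_r\|_2 .
\]

\subsection{Free Responses}

\begin{lemma}\label{lem:schmidt}
For each $i$, $z_i^r\to z_i$ in $L^2$ as $r\to\infty$. Hence $U_r$ converges strongly to the orthogonal projection onto $\cK$.
\end{lemma}
The proof is given in the Appendix.

\begin{theorem}\label{thm:free}
For a general system, every admissible $r$, and all $x\in X$ and $v\in L^2$,
\begin{equation}\label{eq:free}
 \|\cO x-\cO_rS_rx\|_2\le2\|\cO x-\Gamma v\|_2+2\delta_r\|v\|_2 .
\end{equation}
Also, $\|h-h_r\|_1\le8n\delta_r+4\delta_n$ for every $n\le r$. Consequently, $\eta_r\to0$ if and only if the columns of $g$ belong to $\cK$.
\end{theorem}
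\begin{proof}
\textbf{Step 1:} Let $r<n$ be consecutive admissible orders, so that $\sigma_{r+1}=\dots=\sigma_n=\sigma$. Split $\xi\in\R^n$ as $[\xi_1,\xi_2]$ with $\xi_1\in\R^r$, and let $A_{21}$ be the lower left block of $A_n$. Set $a=e^{A_rt}\xi_1$ and $e_\pm=e^{A_nt}\xi\pm[a,0]$. Then $\dot e_\pm=A_ne_\pm\mp[0,A_{21}a]$, and $e_+$ and $e_-$ have the same second block. The terms containing $A_{21}$ therefore cancel in the following derivative, and \eqref{eq:lyap} gives
\[
 \frac d{dt}\big(e_-^T\Sigma_ne_-+\sigma^2e_+^T\Sigma_n^{-1}e_+\big)=-|C_ne_-|^2-\sigma^2|B_n^T\Sigma_n^{-1}e_+|^2 .
\]
Integration yields
\[
 \|\cO_n\xi-\cO_r\xi_1\|_2^2\le4\sigma^2\xi_1^T\Sigma_r^{-1}\xi_1+2\sigma|\xi_2|^2\le4\sigma^2\xi^T\Sigma_n^{-1}\xi .
\]
Take $\xi=S_n\cR v$, whose entries are $\sigma_i^{1/2}(v,v_i)$. By \eqref{eq:U}, we obtain $\|(U_n-U_r)\Gamma\|\le2\sigma$. Summing over consecutive admissible orders and using Lemma \ref{lem:schmidt} gives
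\begin{equation}\label{eq:tail}
 \|(I-U_r)\Gamma\|\le2\delta_r .
\end{equation}
Since $\|I-U_r\|\le2$, this proves \eqref{eq:free}.

\textbf{Step 2:} Applying \eqref{eq:tail} to $v_i$ gives $\sigma_i\|z_i-z_i^r\|_2\le2\delta_r$. The dual system gives the same bound for $v_i-v_i^r$. Use these bounds for $i\le n$, and the trivial bounds for $i>n$. It follows that the nuclear norm of $\Gamma-\Gamma_r$ is at most $4n\delta_r+2\delta_n$.

The $L^1$ norm of a Hankel kernel is at most twice the nuclear norm of the operator \cite{GCP}. Indeed, one integrates the singular value expansion of the kernel along the line $s=t+\epsilon$ and lets $\epsilon\to0$ outside a null set. This proves the $L^1$ bound, and hence $\|h-h_r\|_1\to0$. The last assertion now follows from \eqref{eq:U} and Lemma \ref{lem:schmidt}.
\end{proof}

\subsection{The Cable-Mass System}

\begin{theorem}\label{thm:eta}
For the system \eqref{eq:model}, $\eta_r\to0$. In case (V), $\eta_r\le Kr^{-1/14}$.
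\end{theorem}
We have not optimized the exponent, since any positive power suffices below.
\begin{proof}
\textbf{Case (KV):} Let $\psi=[\psi^{(1)},\psi^{(2)}]^T\in L^2(0,\infty)$ be orthogonal to $\cK$. The function $F(t')=\int_0^\infty\psi(t)\cdot h(t+t')\,dt$ is bounded and vanishes for $t'\ge0$. Its two-sided Laplace transform is therefore analytic for $\Re s<0$. In a strip to the left of the imaginary axis, Fubini's theorem and \eqref{eq:tf} give
\[
 \hat F=\Psi/D,\qquad \Psi(s)=\int_0^\infty\big(\psi^{(1)}(t)+s\psi^{(2)}(t)\big)e^{st}\,dt .
\]
So $\Psi=D\hat F$ for $\Re s<0$, $s\ne-\omega_*$. The function $\Psi$ is analytic for $\Re s<0$, and by Lemma \ref{lem:DN} its zeros accumulate at $-\omega_*$. Hence $\Psi\equiv0$.

The continuous function $t'\mapsto\int_0^\infty\psi(t)\cdot g(t+t')\,dt$ has transform $\Psi N/D=0$, so it vanishes at $t'=0$. Thus $g\in\cK$, and Theorem \ref{thm:free} applies.

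\textbf{Case (V):} By Lemma \ref{lem:DN}, $|\hat h(s)|\le K(1+|s|)^{-2}$ and $|\hat g(s)|\le K(1+|s|)^{-1}$ on the imaginary axis. The first bound gives $\|\Gamma v\|_{H^2}\le K\|v\|_2$. Exponential stability gives $\|\Gamma v\|_{L^2(T,\infty)}\le Ke^{-cT}\|v\|_2$. Take $T$ to be a large multiple of $\log n$, and interpolate $\Gamma v$ piecewise linearly on $n$ equal subintervals of $[0,T]$. This shows $\sigma_{2n+3}\le Kn^{-2}\log^2n$, and so $\delta_r\le Kr^{-1/2}$. Choosing $n\approx r^{1/3}$ in Theorem \ref{thm:free} gives $\|h-h_r\|_1\le Kr^{-1/6}$.

Next we approximate $h$ and $g$ by elements of $\operatorname{Ran}\Gamma$. Let $\rho_\epsilon$ be a standard mollifier supported in $(0,\epsilon)$, where $\epsilon<1$, and write $f^\epsilon(t)=\int\rho_\epsilon(t')f(t+t')\,dt'$. Plancherel's theorem gives $\|h-h^\epsilon\|_2+\|g-g^\epsilon\|_2\le K\epsilon^{1/2}$. On $(0,\infty)$ we have $h^\epsilon=\Gamma\rho_\epsilon$, and $\|\rho_\epsilon\|_2\le K\epsilon^{-1/2}$.

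To treat $g$, let $g_-$ be the inverse transform of $N/D$ along the line $\Re s=-R$. Since $N/D=O(|s|^{-2})$ for $\Re s\le-R$, the function $g_-$ is continuous and vanishes for $t>0$. Both $D(\partial)g_1$ and $D(\partial)g_-$ equal the compactly supported distribution with transform $N$. Hence $\zeta=g_1-g_-$ satisfies $D(\partial)\zeta=0$ on $\R$, and $\zeta=g_1$ on $(0,\infty)$.

Choose a smooth $\chi$ with $\chi=0$ for $t\le-\tau-1$ and $\chi=1$ for $t\ge-\tau$. Then $u=D(\partial)(\chi\zeta^\epsilon)$ is supported in $[-2\tau-1,0]$, and $\|u\|_2\le K\epsilon^{-3}$. Taking transforms shows $h_1*u=\chi\zeta^\epsilon$. Therefore $v(t)=u(-t)$ satisfies $\Gamma v=g^\epsilon$ on $(0,\infty)$. Now \eqref{eq:free} gives
\[
 \|h-h_r\|_2+\|g-g_r\|_2\le K\big(\epsilon^{1/2}+r^{-1/2}\epsilon^{-3}\big),
\]
and we take $\epsilon=r^{-1/7}$.
\end{proof}

\section{The Nonlinear Problem}
\label{sec:nonlinear}

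By \eqref{eq:volterra} and its analogue for the ROM, the error $e=y-y_r$ satisfies
\begin{equation}\label{eq:error}
 e=(h-h_r)*u+(g-g_r)*\Phi(y)+g_r*\big(\Phi(y)-\Phi(y_r)\big).
\end{equation}
The solution of \eqref{eq:rom} continues as long as $y_r$ stays bounded. Each error bound below therefore includes the existence of the ROM solution.

\begin{theorem}\label{thm:general}
For a general system, suppose $u\in L^2(0,T)$ and the solution exists on $[0,T]$ with $|y|\le Y$. Let $L$ be a Lipschitz constant for $\Phi$ on the ball of radius $Y+1$. Then
\[
 \sup_{[0,T]}|y-y_r|\le\sqrt2\,\eta_r\big(\|u\|_{L^2(0,T)}+\|\Phi(y)\|_{L^2(0,T)}\big)e^{L^2\|g\|_2^2T},
\]
provided the right side is less than one. In particular, $y_r\to y$ uniformly on $[0,T]$ if the columns of $g$ belong to $\cK$.
\end{theorem}
\begin{proof}
Let $F=\eta_r(\|u\|_{L^2(0,T)}+\|\Phi(y)\|_{L^2(0,T)})$. As long as $|e|\le1$, equation \eqref{eq:error} and the bound $\|g_r\|_2\le\|g\|_2$ give
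\[
 |e(t)|^2\le2F^2+2L^2\|g\|_2^2\int_0^t|e|^2\,dt'.
\]
Gronwall's inequality gives the stated bound. By continuity, $|e|$ never reaches one.
\end{proof}

\begin{remark}
The condition on $g$ cannot be dropped. For $u=0$ and constant $\Phi$, Lemma \ref{lem:schmidt} shows that $y_r$ converges to the response obtained by replacing $g$ with its projection onto $\cK$.
\end{remark}

\begin{theorem}\label{thm:cable}
For the system \eqref{eq:model} and admissible $r$, the following hold.
\begin{enumerate}
\item[(a)] For each $M>0$ there are $K$ and $\Lambda$ such that, if $\|u\|_\infty\le M$ and $K\eta_re^{\Lambda T}<1$, then
\[ \sup_{[0,T]}|y-y_r|\le K\eta_re^{\Lambda T}. \]
\item[(b)] There are $M_1,r_0,c,K$ such that, if $\|u\|_\infty\le M\le M_1$, $r\ge r_0$, and $\eta_r^2M^4T\le c$, then
\[ \sup_{[0,T]}|y-y_r|\le K\eta_rM\big(1+M^2\sqrt T\big). \]
\item[(c)] For each $M>0$ there are $r_0$ and $K$ such that, if $\|u\|_2\le M$ and $r\ge r_0$, then
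\[ \|y-y_r\|_{L^\infty(0,\infty)}+\|y-y_r\|_{L^2(0,\infty)}\le K\eta_r . \]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma \ref{lem:energy} and Theorem \ref{thm:general}. For the other parts we use $\eta_r\to0$ and the inequality $|\Phi(y)-\Phi(y_r)|\le K(|y|^2+|e|^2)|e|$.

For (b), note that $|y|\le KM$ and $\|g_r\|_{L^1(0,T)}\le\|g\|_1+\eta_r\sqrt T$. On an initial subinterval of $[0,T]$ where $|e|\le M$, equation \eqref{eq:error} gives
\[
 \sup|e|\le\eta_rM+K\eta_r\sqrt T M^3+KM^2\big(\|g\|_1+\eta_r\sqrt T\big)\sup|e| .
\]
For small $M_1$ and $c$, the last coefficient is at most $1/2$, and the stated bound follows on that subinterval. For small $c$ and large $r_0$ this bound is less than $M$, so it extends to $[0,T]$.

For (c), Lemma \ref{lem:energy} bounds $\Phi(y)$ in $L^1\cap L^2$. The first two terms of \eqref{eq:error} are therefore at most $K\eta_r$ in both $L^2$ and $L^\infty$. Work on an initial interval where both of these norms of $e$ are at most one. There $\int(|y|^4+|e|^4)\,dt\le K$, and
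\[
 |e(t)|^2\le K\eta_r^2+K\int_0^t(|y|^4+|e|^4)|e|^2\,dt' .
\]
Gronwall's inequality gives $\|e\|_\infty\le K\eta_r$. Young's inequality for $L^2*L^1$ then gives
\[
 \|e\|_2\le K\eta_r+K\|g\|_2\big(\|y\|_2^2+\|e\|_2^2\big)\|e\|_\infty\le K\eta_r .
\]
For large $r$ both bounds are less than one, so they hold for all time.
\end{proof}

\section{The Prediction Horizon}
\label{sec:horizon}

Theorem \ref{thm:cable}(a) allows the error to grow exponentially in time. We now show that for large persistent inputs no choice of ROM avoids a limit of this kind.

\begin{definition}
A \emph{model of order $r$} is a system
\[
 \dot a=F(t,a,u),\qquad \tilde y=O(t,a,u),\qquad a(0)=a_0\in\R^r,
\]
where $F$ is continuous and locally Lipschitz in $a$, and $O$ is arbitrary. Fix $M,\eps>0$. The \emph{horizon} of the model is the supremum of those $T$ with the following property: for every piecewise continuous input with $|u|\le M$, the model has a solution on $[0,T]$ and $|y-\tilde y|\le\eps$ there. We write $T_{\rm bt}(r)$ for the horizon of \eqref{eq:rom}, and $T_{\rm opt}(r)$ for the supremum of the horizons of all models of order $r$.
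\end{definition}

\begin{theorem}\label{thm:main}
For the system \eqref{eq:model} there are $M_0,\eps_0>0$, depending only on the physical parameters, such that the following hold for all $M\ge M_0$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] In cases (V) and (KV), $T_{\rm opt}(r)<\infty$ for every $r$, while $T_{\rm bt}(r)\to\infty$ along the admissible orders.
\item[(b)] In case (V) there are $c,K>0$ such that
\[
 c\log r\le T_{\rm bt}(r)\le T_{\rm opt}(r)\le K\log r
\]
for all sufficiently large admissible $r$. The last inequality holds for all $r\ge2$.
\end{enumerate}
\end{theorem}

\begin{remark}
A lower bound on $M$ is necessary. Approximate $h$ and $g$ in $L^1$ by the kernels of a stable finite dimensional system. For small $M$, the proof of Theorem \ref{thm:cable}(b) then works on $[0,\infty)$, so $T_{\rm opt}(r)=\infty$ for large $r$. This is the small gain regime treated in \cite{BWN}.
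\end{remark}

We first show how to prescribe the motion of the right mass. We then construct a motion that amplifies perturbations, and a large space of inputs whose effect persists after they are switched off.

\subsection{Prescribing the Output}

Let $\cG$ be the set of smooth functions $f$ on $\R$ that vanish on some left half line and satisfy $\|f^{(n)}\|_\infty\le K_f^{n+1}(n!)^{3/2}$ for all $n\geq 0$ and some $K_f$. This Gevrey class is an algebra, and it contains cutoff functions and partitions of unity \cite[Chapter 1]{Hormander}.

\begin{lemma}\label{lem:track}
There are linear, translation invariant operators $D(\partial)$ and $N(\partial)$ from $\cG$ to the bounded continuous functions with the following property. If $f\in\cG$ vanishes for $t\le t'$, where $t'\ge\tau$, then the input
\[
 \cU[f]=D(\partial)f+k_3N(\partial)(f^3)
\]
vanishes for $t\le t'-\tau$ and produces the response $p=f$. In case (V), $\|\cU[f]\|_\infty\le K(\|f\|_{C^4}+\|f\|_{C^4}^3)$.
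\end{lemma}
\begin{proof}
In case (V) the operators were defined after Lemma \ref{lem:DN}. The bound follows by localizing $f$ and using the embedding of $H^1(\R)$ in $L^\infty(\R)$.

In case (KV), first suppose that $f$ is supported in $[0,2]$. Integrating by parts $n$ times and optimizing in $n$ gives $|\hat f(s)|\le Ke^{-c|s|^{2/3}}$ for $\Re s\ge-\omega_*/2$. Define $D(\partial)f$ as the inverse transform of $D\hat f$. By Lemma \ref{lem:DN} the contour can be moved freely in this half plane. So $D(\partial)f$ is continuous, vanishes for $t\le0$, and is bounded by $Ke^{-\omega_*t/2}$. For general $f\in\cG$, use a partition of unity consisting of integer translates of one function, and sum the resulting geometric series. The operator $N(\partial)$ is defined in the same way.

In both cases, \eqref{eq:tf} gives $h_1*\cU[f]=f+k_3g_1*f^3$. Thus $f$ solves the Volterra equation that determines $p$, and $p=f$ by uniqueness.
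\end{proof}

\subsection{Parametric Resonance}

The linearization of \eqref{eq:model} about a solution with $p=f$ is
\begin{equation}\label{eq:lin}
 \dot\xi=A\xi-3k_3f(t)^2GC_1\xi+Bu .
\end{equation}
We complexify $X$ when discussing spectra.

\begin{lemma}\label{lem:amp}
There are $\theta,s_0>0$ and $f_0\in\cG$, vanishing for $t\le0$ and $\theta$-periodic for $t\ge\theta$, with the following properties. Let $\cP_0$ and $\cP$ be the evolution operators of \eqref{eq:lin}, with $f=f_0$ and $u=0$, over $[0,\theta]$ and $[\theta,2\theta]$. Then $\cP$ has spectral radius $\varrho>1$, and its spectrum outside the unit circle is a finite set of eigenvalues. The spectral projection $\Pi$ for the eigenvalues of modulus $\varrho$ satisfies
\[
 \Pi\cP_0e^{As_0}G\ne0 .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1:} Fix a small $\epsilon\in(0,1)$, and let $q(t)=1+\epsilon\cos2t$. The Mathieu equation $e''+qe=0$ is then in its first instability region \cite{MW}. It has a nonzero solution $e^{\lambda_0t}\zeta_0(t)$, with $\Re\lambda_0>0$ and $\zeta_0$ of period $\pi$. For $\Omega>0$, define
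\[
 f_*(t)=\Omega\Big(\frac{m_l\,q(\Omega t)}{3k_3}\Big)^{1/2},\qquad \theta=\frac\pi\Omega,\qquad g_\Omega(t)=m_l\Omega\,g_1(t/\Omega).
\]
We have $g_1(0)=0$ and $g_1'(0+)=1/m_l$, and $g_1'$ is bounded and continuous on $[0,\infty)$. Therefore $|g_\Omega(t)|\le Kt$, and $g_\Omega(t)\to g_\infty(t):=t$ as $\Omega\to\infty$.

For $\Re\lambda>0$ and $\Omega\le\infty$, define an operator on continuous $\pi$-periodic functions by
\[
 (\mathcal L_\Omega(\lambda)\zeta)(t)=\zeta(t)+\int_0^\infty g_\Omega(t')e^{-\lambda t'}q(t-t')\zeta(t-t')\,dt' .
\]
It is a compact perturbation of the identity and is analytic in $\lambda$. By dominated convergence, $\mathcal L_\Omega\to\mathcal L_\infty$ in norm, locally uniformly in $\lambda$.

The equation $\mathcal L_\infty(\lambda)\zeta=0$ says exactly that $e^{\lambda t}\zeta$ solves the Mathieu equation. So $\mathcal L_\infty$ is singular at $\lambda_0$ and invertible on a small circle around $\lambda_0$. For large $\Omega$, the inverses of $\mathcal L_\Omega$ are uniformly bounded on this circle. Suppose $\mathcal L_\Omega$ were invertible on the whole disc along a sequence $\Omega\to\infty$. The maximum principle would bound the inverses at $\lambda_0$, and then $\mathcal L_\infty(\lambda_0)$ would be invertible, a contradiction. We can therefore fix $\Omega$, $\lambda$ with $\Re\lambda>0$, and $\zeta\ne0$ such that $\mathcal L_\Omega(\lambda)\zeta=0$.

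Set $e(t)=e^{\lambda\Omega t}\zeta(\Omega t)$ and
\[
 \xi(t)=-3k_3\int_{-\infty}^te^{A(t-t')}G\,f_*(t')^2e(t')\,dt' .
\]
A change of variables gives $C_1\xi=e$. Hence $\xi$ is a nonzero solution of \eqref{eq:lin} with $f=f_*$ and $u=0$, and $\xi(t+\theta)=e^{\lambda\pi}\xi(t)$. The period map $\cP$ for $f_*$ thus has spectral radius $\varrho>1$.

\textbf{Step 2:} Let $X_G$ be the closed span of $\{e^{At}G:t\ge0\}$. By variation of constants, $\cP-e^{A\theta}$ maps into $X_G$. It is compact, because $t\mapsto e^{At}G$ is continuous. Since $e^{A\theta}$ has spectral radius less than one, the spectrum of $\cP$ outside the unit circle consists of finitely many eigenvalues.

Let $\cP x=\lambda'x$ with $x\ne0$ and $|\lambda'|=\varrho$. Then $(\lambda'-e^{A\theta})x\in X_G$, and a Neumann series shows $x\in X_G$. Since $\Pi\cP x=\lambda'x\ne0$, there is $s_0>0$ with $\Pi\cP e^{As_0}G\ne0$.

Finally, take $f_0(t)=\chi(t/\epsilon')f_*(t)$, where $\chi\in\cG$ is zero for $t\le0$ and one for $t\ge1$. As $\epsilon'\to0$, we have $f_0^2\to f_*^2$ in $L^1(0,\theta)$, and so $\cP_0\to\cP$ in norm. Any sufficiently small $\epsilon'$ has the required properties.
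\end{proof}

\subsection{Storing Information in the Cable}

\begin{lemma}\label{lem:store}
There are $t_0>0$ and a compact interval $J\subset[t_0+\tau,\infty)$ with the following property. For every $r\geq 1$ there are a space $\cV_r\subset C_c^\infty(0,t_0)$ of dimension $r+1$ and a number $\varkappa_r\in(0,1]$ such that
\[
 \max_J|h_1*u|\ge\varkappa_r\|u\|_\infty\qquad\text{for all }u\in\cV_r .
\]
In case (V) we can take $\varkappa_r=cr^{-4}$.
\end{lemma}
\begin{proof}
\textbf{Case (KV):} Take $t_0=1$ and $J=[1,2]$. Suppose $u\in C_c^\infty(0,1)$ and $h_1*u=0$ on $J$. The semigroup is analytic, so $h_1*u=0$ on $[1,\infty)$. Then $\hat u/D$ extends to an entire function, and the entire function $\hat u$ vanishes at all zeros of $D$. Lemma \ref{lem:DN} gives $u=0$. Any space of dimension $r+1$ now works, by compactness of its unit sphere.

\textbf{Case (V):} Take $t_0=\tau$ and $J=[2\tau,4\tau+1]$. Let $u\in C_c^\infty(0,\tau)$ and $\phi=h_1*u$, so that $D(\partial)\phi=u$. Choose a smooth $\chi$ with $\chi=1$ for $t\le4\tau$ and $\chi=0$ for $t\ge4\tau+1$. Then
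\[
 D(\partial)(\chi\phi)=u+u_1,\qquad \operatorname{supp}u_1\subset[3\tau,5\tau+1].
\]
The function $u_1$ depends only on $\phi|_J$, and $\|u_1\|_2\le K\|\phi\|_{H^3(J)}$.

Let $h_-$ be the inverse transform of $1/D$ along $\Re s=-R$. By Lemma \ref{lem:DN}, it is supported in $(-\infty,-\tau]$. Since $\chi\phi$ has compact support, $\chi\phi=h_-*(u+u_1)$. The term $h_-*u$ vanishes for $t>0$, and $\chi\phi$ is supported in $[0,4\tau+1]$. The bound $1/D=O(|s|^{-3})$ on the line $\Re s=-R$ therefore gives $\|\chi\phi\|_{H^3(\R)}\le K\|u_1\|_2$. Because $u$ and $u_1$ have disjoint supports,
\[
 \|u\|_2\le\|D(\partial)(\chi\phi)\|_2\le K\|\phi\|_{H^3(J)}\le K\|\phi\|_{L^2(J)}^{1/4}\|\phi\|_{H^4(J)}^{3/4}\le K\|\phi\|_{L^2(J)}^{1/4}\|u\|_{H^1}^{3/4}.
\]
Let $\cV_r$ be spanned by $r+1$ disjointly supported translates of a fixed bump scaled to width $\tau/(r+1)$. On this space, $\|u\|_{H^1}\le Kr\|u\|_2$ and $\|u\|_\infty\le Kr^{1/2}\|u\|_2$. Hence $\|\phi\|_{L^2(J)}\ge cr^{-7/2}\|u\|_\infty$.
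\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds for $T_{\rm bt}$ follow from Theorems \ref{thm:eta} and \ref{thm:cable}(a). For the upper bounds, set $M_0=\|\cU[f_0]\|_\infty+1$. In Steps 1 and 2 we fix an arbitrary $u\in\cV_r$ with $\|u\|_\infty=1$. No constant depends on $u$.

\textbf{Step 1:} We transfer the stored signal to the unstable modes. Choose $t_*\in J$ with $|(h_1*u)(t_*)|\ge\varkappa_r$, and put $t_1=t_*+s_0$. Fix a nonzero $\chi_0\in\cG$, supported in $[0,1]$, with $|\chi_0|\le1$. Define
\[
 b(t)=b_0\,\chi_0\big((t-t_*)/\Delta\big),\qquad \Delta=c_1\varkappa_r ,
\]
where $c_1<s_0$ is a small constant. Choose $b_0\in(0,1]$, depending only on $r$, so that $\|\cU[b]\|_\infty\le1$. In case (V) we can take $b_0=c\Delta^4$.

Consider the two choices
\[
 f=f_0(\cdot-t_1)\qquad\text{and}\qquad f=b+f_0(\cdot-t_1).
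\]
The two summands have disjoint supports. So for either choice $\|\cU[f]\|_\infty\le M_0$. Also, $\cU[f]$ vanishes on $[0,t_0]$, because $t_*-\tau\ge t_0$.

Let $\xi$ solve \eqref{eq:lin} with input $u$ and $\xi(0)=0$. For either choice, $\|\xi\|\le K$ on $[0,t_1+\theta]$. We have $C_1\xi(t_*)=(h_1*u)(t_*)$ and $|\frac d{dt}C_1\xi|=|C_2\xi|\le K$. So for small $c_1$, the function $C_1\xi$ has constant sign and modulus at least $\varkappa_r/2$ on $[t_*,t_*+\Delta]$.

The two values of $\Pi\xi(t_1+\theta)$ differ by
\[
 3k_3\int_{t_*}^{t_*+\Delta}\Pi\cP_0e^{A(t_1-t)}G\;b(t)^2\,C_1\xi(t)\,dt ,
\]
where $\xi$ in the integral corresponds to the second choice. By Lemma \ref{lem:amp} and continuity, there is a fixed real bounded functional that is at least $c$ on $\Pi\cP_0e^{As}G$ for all $s$ near $s_0$. For small $c_1$, the difference therefore has norm at least $c\varkappa_rb_0^2\Delta$. For one of the two choices of $f$, which we now fix, it follows that
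\begin{equation}\label{eq:seed}
 \|\Pi\xi(t_1+\theta)\|\ge\nu_r:=c\varkappa_rb_0^2\Delta .
\end{equation}
We may assume $\nu_r\le1$. In case (V), $\nu_r=cr^{-40}$.

\textbf{Step 2:} We amplify the signal to a fixed size. Choose
\[
 1<\varrho_1<\varrho_2<\varrho<\varrho_3<\varrho_1^2
\]
so that the spectrum of $\cP$ not belonging to $\Pi$ lies in the open disc of radius $\varrho_1$. Then, for $0\le n\le m$ and $x\in X$,
\begin{equation}\label{eq:rates}
 \|\cP^n\|\le K\varrho_3^n,\qquad \|\cP^n(I-\Pi)\|\le K\varrho_1^n,\qquad \|\cP^n\Pi x\|\le K\varrho_2^{n-m}\|\cP^m\Pi x\| .
\end{equation}
Let $\tau_n=t_1+(n+1)\theta$ and $\xi_n=\xi(\tau_n)=\cP^n\xi_0$. Let $\eps_1\in(0,1)$ be a small constant, fixed below. The constants $K$ in this step do not depend on $\eps_1$. Put
\[
 \vartheta=\frac{\log\varrho_1}{\log\varrho_2}<1,\qquad \rho=c_2\,\nu_r^{\vartheta/(1-\vartheta)},
\]
where $c_2$ is small depending only on $\eps_1$. Note that $\rho$ does not depend on $u$.

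Let $n_*$ be the first index with $\rho\|\Pi\xi_{n_*}\|\ge\eps_1$. It exists by \eqref{eq:seed} and \eqref{eq:rates}, and it is positive for small $c_2$. Thus $\rho\|\Pi\xi_{n_*}\|\le K\eps_1$, and \eqref{eq:rates} gives $\varrho_2^{n_*}\le K/(\rho\nu_r)$. For small $c_2$, it follows that
\begin{equation}\label{eq:nstar}
 \rho\varrho_1^{n_*}\le\rho^{1-\vartheta}(K/\nu_r)^\vartheta\le\eps_1^2 .
\end{equation}
Estimating $\Pi\xi_n$ and $(I-\Pi)\xi_n$ separately now yields
\begin{equation}\label{eq:linsize}
 \rho\|\xi_n\|\le K\eps_1\varrho_2^{n-n_*}+K\rho\varrho_1^n\le K\eps_1\varrho_1^{n-n_*},\qquad 0\le n\le n_* .
\end{equation}

Let $\bar x$ and $x^\pm$ solve \eqref{eq:model} with inputs $\cU[f]$ and $\cU[f]\pm\rho u$. By Lemma \ref{lem:track}, $C_1\bar x=f$. The differences $d^\pm=x^\pm-\bar x$ therefore satisfy \eqref{eq:lin} with input $\pm\rho u$ and the additional term
\[
 -k_3G\big(3f(C_1d^\pm)^2+(C_1d^\pm)^3\big).
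\]
Write $d_n^\pm=d^\pm(\tau_n)$ and $E_n^\pm=d_n^\pm\mp\rho\xi_n$. Gronwall's inequality on intervals of bounded length gives $\|E_0^\pm\|\le K\rho^2$. It also gives $\|d_{n+1}^\pm-\cP d_n^\pm\|\le K\|d_n^\pm\|^2$ whenever $\|d_n^\pm\|$ is below a fixed constant.

Suppose $n\le n_*$ and $\|E_j^\pm\|\le\eps_1\varrho_1^{j-n_*}$ for all $j<n$. By \eqref{eq:rates}--\eqref{eq:linsize} and $\varrho_3<\varrho_1^2$,
\[
 \|E_n^\pm\|\le K\varrho_3^n\rho^2+K\eps_1^2\sum_{j<n}\varrho_3^{n-1-j}\varrho_1^{2(j-n_*)}\le K\eps_1^2\varrho_1^{2(n-n_*)} .
\]
For small $\eps_1$ this closes the induction. In particular,
\[
 \|x^+(\tau_{n_*})-x^-(\tau_{n_*})\|\ge2\eps_1/\|\Pi\|-K\eps_1^2 .
\]

The solutions $x^\pm$ have the same input after time $t_0$, and their positions $p^\pm=C_1x^\pm$ are bounded by Lemma \ref{lem:energy}. Variation of constants and exponential stability give
\[
 \|x^+(\tau_{n_*})-x^-(\tau_{n_*})\|\le K\rho+K\max_{[\tau_0,\tau_{n_*}]}|p^+-p^-| .
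\]
Since $\rho\le\eps_1^2$, we can fix $\eps_1$ so small that the last two inequalities give
\begin{equation}\label{eq:sep}
 \max_{[\tau_0,\tau_{n_*}]}|p^+-p^-|\ge3\eps_0
\end{equation}
for a constant $\eps_0\in(0,1)$ independent of $r$ and $u$. Moreover, $\varrho_2^{n_*}\le K/(\rho\nu_r)$ shows that $\tau_{n_*}\le T_r:=K_0(1+\log(1/\nu_r))$, with $K_0$ independent of $r$ and $u$.

\textbf{Step 3:} Suppose a model of order $r$ has horizon greater than $T_r$. Send each $u\in\cV_r$ with $\|u\|_\infty=1$ to the state $a(t_0)\in\R^r$ produced by the input $\rho u$. This is a continuous map from a sphere of dimension $r$ into $\R^r$. By the Borsuk-Ulam theorem, there is $u$ for which $\rho u$ and $-\rho u$ produce the same state.

For this $u$, take $f$ from Step 1. The continuous inputs $\cU[f]\pm\rho u$ are bounded by $M_0$. They equal $\pm\rho u$ on $[0,t_0]$ and coincide afterwards. The model therefore gives the same output for both on $[t_0,T_r]$. By \eqref{eq:sep}, one of its two errors exceeds $\eps_0$, a contradiction.

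Hence $T_{\rm opt}(r)\le T_r<\infty$. In case (V), $\nu_r=cr^{-40}$ gives $T_r\le K\log r$ for $r\ge2$.
\end{proof}

\section{Conclusion}

We proved that projection onto linear balanced modes converges on finite time intervals when the nonlinearity depends only on the output and the response to the nonlinear force is approximately reachable. The cable-mass system satisfies these conditions in cases (V) and (KV). For large persistent inputs and small tolerances, every finite dimensional model of this system has a finite horizon. In case (V) the best horizon is of order $\log r$, and balanced truncation attains this order.

Several questions remain. We have not determined the growth rate of the horizon in case (KV), or the best constants in case (V). The threshold $M_0$ is not explicit, so we do not claim that the particular experiments in \cite{BSSW} lie above it. Examples 4 and 5 of that paper are outside our damping assumptions. Finally, the convergence proof does not cover nonlinearities that depend on the whole state, such as the one in \cite{Ilak}.

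\section{Appendix}

We first verify the properties of the modes used in Section \ref{sec:bt}. For $v\in H^1(0,\infty)$,
\begin{equation}\label{eq:diff}
 (\Gamma v)'=-h\,v(0)-\Gamma v',
\end{equation}
and the same formula holds for $\Gamma^*$ with $h^T$ in place of $h$. Thus both operators are compact on $H^1$.

Let $\sigma>0$, and let $E$ be the kernel of $\sigma^2-\Gamma^*\Gamma$ in $L^2$. On $H^1$ this operator has index zero, and its range is $L^2$-orthogonal to $E$. Since $H^1$ is dense in $L^2$, the range has codimension at least $\dim E$. The kernel in $H^1$ is therefore all of $E$. Hence $v_i,z_i\in H^1$, and integration by parts gives $\varphi_i\in D(A)$ and $\psi_i\in D(A^*)$.

We have $\cO\varphi_j=\sigma_j^{1/2}z_j$ and $(\cO A\varphi_j,\cO\varphi_i)=\sigma_i(A\varphi_j,\psi_i)$. Integrating the derivative of $\cO\varphi_i\cdot\cO\varphi_j$ over $(0,\infty)$ gives the first equation in \eqref{eq:lyap}. The second follows by duality.

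\begin{proof}[Proof of Lemma \ref{lem:schmidt}]
By the definitions and \eqref{eq:U},
\[
 z_j^r(0)=z_j(0),\qquad (z_j^r)'=\sigma_j^{-1/2}\cO_rS_rA\varphi_j=U_rz_j' .
\]
Thus $z_j^r$ is bounded in $H^1$. By duality, $v_j^r(0)=v_j(0)$ and $v_j^r$ is bounded in $H^1$.

From any subsequence, extract a further one along which $z_j^r\rightharpoonup\tilde z_j$ and $v_j^r\rightharpoonup\tilde v_j$ weakly in $H^1$ for all $j$. The values at zero pass to the limit. We have $\sigma_jz_j^r=\Gamma_rv_j^r$ and $\sigma_jv_j^r=\Gamma_r^*z_j^r$, where $\Gamma_r\to\Gamma$ in norm and $\Gamma$ is compact. So the convergence is strong in $L^2$, and the limits are orthonormal singular vectors of $\Gamma$ with the singular values $\sigma_j$.

The rule $Uz_j=\tilde z_j$ therefore defines an isometry of $\cK$ that maps each eigenspace $E_\sigma=\ker(\sigma^2-\Gamma\Gamma^*)$ onto itself. Along the subsequence, $U_r\to U$ strongly on $\cK$. Shift invariance gives $z_j'\in\cK$, and so $(Uz_j)'=Uz_j'$. It remains to show that $U=I$.

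Let $z=\sum c_jz_j\in E_\sigma$. Set $f=(U-I)z$ and $v=\sum c_j(\tilde v_j-v_j)$. Then $\Gamma v=\sigma f$, $\Gamma^*f=\sigma v$, $f(0)=0$, and $v(0)=0$. By \eqref{eq:diff}, $\sigma f'=-\Gamma v'$ and $\sigma v'=-\Gamma^*f'$, so $f'\in E_\sigma$. Also $f'=(U-I)z'$, and $U$ commutes with the orthogonal projection onto $E_\sigma$. Hence $f'\in(U-I)E_\sigma$.

The finite dimensional space $(U-I)E_\sigma$ is thus invariant under differentiation, and all its elements vanish at zero. Each element solves a linear differential equation with constant coefficients and zero initial data, so the space is trivial. Therefore $U=I$, and the whole sequence converges. The last assertion of the lemma follows because the $U_r$ are contractions that vanish on $\cK^\perp$.
\end{proof}

\end{document}
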